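\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Unif}{\mathrm{UniformDist}}

\title{Linear Optimizers for Group-Fair Optimization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that can minimize any weighted sum of the losses of a few groups can be used to minimize any Lipschitz function of those losses, convex or not. This is the main theorem of Alabi, Immorlica and Kalai (COLT 2018). We give a short, self-contained proof that covers their algorithm with their parameters. In place of a Frank-Wolfe convergence analysis, it bounds the length of one running sum, as in the classical perceptron and approachability arguments. The errors of the optimizer, of the loss estimates and of the grid all enter through a single inequality. The same proof shows that accuracy $\eps$ requires only oracle tolerance $\eps/10$, rather than $\eps^2/(25\sqrt{K})$ for $K$ groups, and it saves a logarithmic factor in the number of iterations.
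\end{abstract}

\section{Introduction}

A decision that affects several groups of people is rarely judged by its average outcome alone. A city placing clinics may care about mean travel time and also about how unevenly that time falls on different neighborhoods. Its planning software, however, may only know how to minimize a weighted average. The city would like to use this software to solve
\begin{equation}\label{eq:problem}
\min_{c\in\calC} f(\ell_1(c),\ldots,\ell_K(c)),
\end{equation}
where $\calC$ is the set of available choices, $\ell_k(c)\in[0,1]$ is the loss that choice $c$ imposes on group $k$, and $f$ need not be convex.

\citet{AIK18} showed that this is possible when $K$ is constant and one may randomize among choices. Their algorithm, \textsc{GroupOpt}, goes through a grid of target loss vectors from best to worst. For each target it tries to steer the average of the optimizer's answers toward that target, and it stops at the first success. Their results on fair classification and regression rest on the following guarantee, which we reprove.

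\medskip\noindent
\textbf{Theorem \ref{thm:group} (Informal version)} \textit{For constant $K$ and Lipschitz $f$, \textsc{GroupOpt} solves (\ref{eq:problem}) to within $\eps$ using $\poly(1/\eps)$ time, approximate linear optimizations and approximate loss evaluations. If $f$ is nondecreasing, only nonnegative weights are used.}

\medskip\noindent
\textbf{The original proof.} \citet{AIK18} view the steering as a Frank-Wolfe method for projecting the target onto the set of achievable losses. Since the algorithm sees only estimated losses, they introduce a second sequence of iterates, built from the true losses, and transfer estimates between the two. They compare each step with a hypothetical step toward the projection, apply convexity, and sum a harmonic series. A further case deals with objectives that are nondecreasing on the grid but not between grid points.

\smallskip\noindent
\textbf{The new proof.} The theorem does not require convergence to a projection. It is enough that the steering succeeds at one target, the grid point next to the optimum. There we follow the sum $w$ of the observed deviations from the target (or its positive part), which up to scale is the next query. Three errors affect the answer: the optimizer is inexact, the loss is estimated, and the target is not quite the optimum. Each contributes at most a small multiple of $\|w\|$ to the inner product of $w$ with the next deviation, so the three can simply be added. Expanding one square then shows that $w$ grows slowly.

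This removes the second sequence, the projection, the comparison step and the harmonic sum. It also removes the need for a tolerance of order $\eps^2$, which came from bounding the length of the query by the diameter of the cube. We keep the outer structure of the original argument, but apply the rounding from its last case from the start, so that one calculation covers every objective.

\smallskip\noindent
\textbf{Organization.} Related work and notation come next. Section \ref{sec:group} states the model, the algorithm and the theorem, whose entire proof is Appendix \ref{ap:group}. Section \ref{sec:fixed} is an independent aside: if one wants only some polynomial-time reduction, the steering can be dropped altogether.

\section{Related Work}

\textbf{Reductions in fair learning.}
\citet{NRSA15} reduce convex and ratio-of-linear performance measures to weighted classification, and \citet{ABDLW18} do so for classification under fairness constraints. \citet{Alabi19} reproves the convex case of \citet{AIK18} and adds differential privacy. For general Lipschitz objectives, we know of no published proof other than the original one.

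\medskip\noindent
\textbf{Perceptron and approachability.}
Our tool is classical. Bounding the squared length of a sum whose increments do not point outward is the method of \citet{Blackwell56} and \citet{Novikoff62}, and the version with positive parts is familiar from regret matching \citep{HM00}. \citet{BHR19} pointed out that the perceptron analysis approximates a point of a convex hull by a short average; see also \citet{MLVW17}. The resemblance between Frank-Wolfe and Blackwell's algorithm was noted by \citet{AD14}. Our contribution is to analyze \textsc{GroupOpt} in this way, with all of its errors absorbed in one step.

\medskip\noindent
\textbf{Inexact oracles.}
The closest statement to our Lemma \ref{lem:reach} that we know is due to \citet{MBDDS19}. They approach a convex target set with error linear in the tolerances of an optimization oracle and an estimation oracle. Their algorithm is different, and its analysis uses cone duality and the regret bound of online gradient descent. \citet{GM25} study approachability with multiplicative approximation oracles.

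\medskip\noindent
\textbf{Multi-objective optimization.}
Approximate convex Pareto sets can be computed from weighted-sum optimization \citep{DY08}, even with weights fixed in advance \citep{Diakonikolas11}; \citet{HRT23} give a recent account. Section \ref{sec:fixed} adapts this idea to additive errors and signed weights.

\section{Mathematical Notation}

Norms are Euclidean. Inequalities, maxima and minima of vectors are taken coordinate by coordinate. We write $(v)_+=\max(v,0)$. Note that $(v)_+$ is the shortest vector $z$ with $z\geq v$, because $z_k\geq v_k$ forces $|z_k|\geq\max(v_k,0)$. A function $f$ is \emph{Lipschitz} if $|f(x)-f(y)|\leq\|x-y\|$ for all $x,y$ in its domain, and \emph{nondecreasing} if $x\leq y$ implies $f(x)\leq f(y)$.

\section{Group Objectives}\label{sec:group}

We work in the model of \citet{AIK18}. There is a set of choices $\calC$ with losses $\ell:\calC\to[0,1]^K$. Any finite multiset of choices $c_1,\ldots,c_n$ can be mixed into a choice $\Unif(\{c_1,\ldots,c_n\})\in\calC$, whose loss is the average of $\ell(c_1),\ldots,\ell(c_n)$. The output must compete with a nonempty comparison set $\bar\calC\subseteq\calC$. Two oracles are available, each with a tolerance $\tau>0$.

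\begin{definition}[(Nonnegative) Linear optimizer]\label{def:opt}
Given a (nonnegative) vector $w\in\reals^K$, the oracle $M_\tau$ returns a choice $M_\tau(w)\in\calC$ such that
$$w\cdot\bigl(\ell(M_\tau(w))-u\bigr)\leq\tau\|w\|\quad\text{for all }u\in\ell(\bar\calC).$$
\end{definition}

\begin{definition}[Loss assessor]\label{def:assess}
Given $c\in\calC$, the oracle $\ell_\tau$ returns a vector $\ell_\tau(c)\in[0,1]^K$ at distance at most $\tau$ from $\ell(c)$.
\end{definition}

As in their paper, a statement with the parenthesized words ``nonnegative'' and ``nondecreasing'' has two readings, one with all of these words and one with none of them.

Algorithm \ref{alg:groupopt} is their algorithm, with the tolerance $\tau$ and the number of rounds $T$ exposed as parameters. Their settings, with $T$ rounded up to an integer, are
\begin{equation}\label{eq:original}
\tau=\frac{\eps^2}{25\sqrt K},\qquad T=\left\lceil\frac{25K}{\eps^2}\ln\frac{25K}{\eps^2}\right\rceil.
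\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{GroupOpt} \citep{AIK18}}\label{alg:groupopt}
\begin{algorithmic}[1]
\Require accuracy $\eps$, objective $f:[0,1]^K\to\reals$, oracles $\ell_\tau$ and $M_\tau$, number of rounds $T$
\State $\beta\gets\eps/5$, \ $q\gets\beta/\sqrt K$, \ $G\gets\{0,q,2q,\ldots,\lfloor 1/q\rfloor q\}^K$
\State $N\gets1$ if the restriction of $f$ to $G$ is nondecreasing, and $N\gets0$ otherwise
\For{$r\in G$, from smallest $f(r)$ to largest}
  \State $c_1\gets M_\tau(0)$
  \For{$t=1,\ldots,T$}
    \State $\hat l_t\gets\max\bigl(\frac1t\sum_{i=1}^t\ell_\tau(c_i),\,Nr\bigr)$
    \State $c_{t+1}\gets M_\tau(\hat l_t-r)$
  \EndFor
  \If{$\|\hat l_T-r\|\leq3\beta$}
    \State \Return $\Unif(\{c_1,\ldots,c_T\})$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:group}
Fix $K\geq1$, $0<\eps\leq1$ and a (nondecreasing) Lipschitz $f:[0,1]^K\to\reals$. Run \textsc{GroupOpt} with a loss assessor and a (nonnegative) linear optimizer of tolerance $\tau\leq\eps/10$, and with an integer $T\geq25K/\eps^2$. Then it returns a choice $c\in\calC$ with
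$$f(\ell(c))\leq f(u)+\eps\quad\text{for all }u\in\ell(\bar\calC).$$
It makes at most $|G|(T+1)$ queries to each oracle, $|G|$ calls to $f$, and $O(K|G|T+|G|\log|G|)$ further operations, where $|G|\leq(1+5\sqrt K/\eps)^K$.
\end{theorem}

The settings (\ref{eq:original}) satisfy both conditions, and with them every count is $\poly(1/\eps)$ for constant $K$. Theorem \ref{thm:group} therefore contains the main theorem of \citet{AIK18}, in both of its readings. The proof, in Appendix \ref{ap:group}, relies on nothing beyond the triangle and Cauchy--Schwarz inequalities. We add two remarks on the tolerance.

\begin{itemize}
\item Their classification corollary runs an agnostic learner at an accuracy proportional to $\tau$. With the other parameters fixed, this accuracy may now be of order $\eps$ instead of $\eps^2$.

\item The condition on $\tau$ is tight up to the factor $10$ for any algorithm that outputs a mixture of the optimizer's answers. Take $K=1$ and $f(l)=l$, and let $\bar\calC=\calC$ be the mixtures of two choices with losses $0$ and $\tau\leq 1$. The optimizer may always return the second choice, and then the error is $\tau$.
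\end{itemize}

\section{Non-Adaptive Queries}\label{sec:fixed}

\textsc{GroupOpt} chooses each query from the earlier answers. For constant $K$ one can instead query a fixed set of weights, which does not depend on $f$, and try all coarse mixtures of the answers.

\begin{observation}\label{obs:fixed}
Let $K,\eps,f,\tau$ and the oracles be as in Theorem \ref{thm:group}, and let $n=\lceil3K^{3/2}/\eps\rceil$. Query $M_\tau$ on the set $W$ of (nonnegative) vectors in $\frac1n\mathbb{Z}^K$ of norm at most $1$. A \emph{candidate} is the uniform mixture of a multiset of $n$ answers, at most $K+1$ of them distinct. If $c$ minimizes $f(\ell_\tau(c))$ among the candidates, then $f(\ell(c))\leq f(u)+\eps$ for all $u\in\ell(\bar\calC)$. For constant $K$, there are $\poly(1/\eps)$ queries and candidates.
\end{observation}

The proof, in Appendix \ref{ap:fixed}, involves no iteration. In exchange it quotes two textbook facts about convex sets, and the degree of the polynomial is quadratic in $K$, whereas for \textsc{GroupOpt} it is linear.

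\section{Conclusions}

The reduction from Lipschitz group objectives to linear optimization follows from a bound on the growth of one running sum. Keeping each error proportional to the length of the query shortens the proof, and it shows that the oracles need only be as accurate as the final answer, up to a constant factor.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:group}}\label{ap:group}

In terms of $\beta=\eps/5$, the conditions on the parameters read $\tau\leq\beta/2$ and $\sqrt{K/T}\leq\beta$. Every query is legal: if the optimizer is a nonnegative one, then $f$ is nondecreasing, so $N=1$ and $\hat l_t-r\geq0$.

\begin{lemma}\label{lem:reach}
If \textsc{GroupOpt} reaches a grid point $r$ within distance $\beta$ of some $u\in\ell(\bar\calC)$, then it returns at $r$.
\end{lemma}

\begin{proof}
Let $v_t=\ell_\tau(c_t)-r\in[-1,1]^K$ and $w_t=t(\hat l_t-r)$. Then $w_t$ is the sum $v_1+\cdots+v_t$ if $N=0$, and it is the positive part of this sum if $N=1$. In both cases $\|w_{t+1}\|\leq\|w_t+v_{t+1}\|$. For $N=0$ this is an equality. For $N=1$, the vector $w_t+v_{t+1}$ is at least $v_1+\cdots+v_{t+1}$, and $w_{t+1}$ is the shortest such vector.

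The choice $c_{t+1}$ answers the query $w_t/t$. Using Definition \ref{def:opt} for the middle term below and Cauchy--Schwarz for the other two,
\begin{align*}
w_t\cdot v_{t+1}
&=w_t\cdot\bigl(\ell_\tau(c_{t+1})-\ell(c_{t+1})\bigr)+w_t\cdot\bigl(\ell(c_{t+1})-u\bigr)+w_t\cdot(u-r)\\
&\leq(\tau+\tau+\beta)\|w_t\|\leq2\beta\|w_t\|.
\end{align*}
Expanding $\|w_t+v_{t+1}\|^2$ therefore gives
$$\|w_{t+1}\|^2\leq\bigl(\|w_t\|+2\beta\bigr)^2+K.$$
It follows by induction that $\|w_t\|\leq2\beta t+\sqrt{Kt}$. Indeed, $\|w_1\|\leq\sqrt K$, and the step is the inequality $(b+\sqrt{Kt})^2+K\leq(b+\sqrt{K(t+1)})^2$ with $b=2\beta(t+1)$. Hence $\|\hat l_T-r\|\leq2\beta+\sqrt{K/T}\leq3\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:group}]
Fix $u\in\ell(\bar\calC)$. Rounding its coordinates down to multiples of $q$ gives $\bar r\in G$ with $\|u-\bar r\|\leq q\sqrt K=\beta$. By Lemma \ref{lem:reach}, the algorithm returns some choice $c$ at a grid point $r$ that comes no later than $\bar r$. Thus $f(r)\leq f(\bar r)\leq f(u)+\beta$.

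Let $a=\frac1T\sum_{t=1}^T\ell_\tau(c_t)$ be the assessed average at $r$, let $y=a-(\hat l_T-r)$, and let $r'$ be $y$ with each coordinate rounded to a nearest multiple of $q$. If $N=0$, then $y=r$ and so $r'=r$. If $N=1$, then $y=\min(a,r)$ lies between the grid points $0$ and $r$, and so does $r'$. Either way $r'\in G$ and, by the definition of $N$, $f(r')\leq f(r)$. Moreover,
$$\|\ell(c)-r'\|\leq\|\ell(c)-a\|+\|a-y\|+\|y-r'\|\leq\tau+3\beta+\beta/2\leq4\beta,$$
by Definition \ref{def:assess}, the test that was passed, and the rounding. Therefore
$$f(\ell(c))\leq f(r')+4\beta\leq f(r)+4\beta\leq f(u)+5\beta=f(u)+\eps.$$

As for the cost, $f$ is evaluated once at each of the $|G|\leq(1+1/q)^K$ grid points. These values are sorted, and $N$ is found by comparing grid neighbors. Each target then takes at most $T+1$ queries to each oracle and, with a running sum, $O(KT)$ operations.
\end{proof}

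\subsection{Proof of Observation \ref{obs:fixed}}\label{ap:fixed}

We use two standard facts \citep[see, e.g.,][]{Rockafellar70}. The \emph{minimax theorem} gives $\min_{p\in P}\max_{w\in B}w\cdot(p-u)=\max_{w\in B}\min_{p\in P}w\cdot(p-u)$ for any $u\in\reals^K$ and any nonempty compact convex $P,B\subseteq\reals^K$. \emph{Carath\'eodory's theorem} says that a point in the convex hull of $S\subseteq\reals^K$ is a convex combination of at most $K+1$ points of $S$.

\begin{proof}
Fix $u\in\ell(\bar\calC)$. Let $B$ be the (nonnegative part of the) unit ball, and let $P$ be the convex hull of the true losses of the answers. Rounding any $w\in B$ toward zero gives $w'\in W$ with $\|w-w'\|\leq\sqrt K/n$, so
$$w\cdot\bigl(\ell(M_\tau(w'))-u\bigr)\leq\tau+K/n.$$
By the minimax theorem, some $p\in P$ has $\max_{w\in B}w\cdot(p-u)\leq\tau+K/n$. For the full ball this maximum is $\|p-u\|$. For its nonnegative part it is $\|(p-u)_+\|=\|\max(p,u)-u\|$, and then $f(p)\leq f(\max(p,u))$. In both readings, $f(p)\leq f(u)+\tau+K/n$.

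Write $p$ as a convex combination of the losses of at most $K+1$ answers. Round all coefficients but one down to multiples of $1/n$, and give the remainder to the last. This moves total weight at most $K/n$, so it yields a candidate $c'$ with $\|\ell(c')-p\|\leq K^{3/2}/n$. Since $f(\ell_\tau(c))\leq f(\ell_\tau(c'))$,
$$f(\ell(c))\leq f(\ell(c'))+2\tau\leq f(u)+3\tau+2K^{3/2}/n\leq f(u)+\eps.$$
Finally, $|W|\leq(2n+1)^K$, and there are at most $|W|^{K+1}(n+1)^K$ candidates.
\end{proof}

\end{document}
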